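# Corruption Robust Mean Estimation Takes Θ(log d) Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many passes a small-memory algorithm needs to estimate the mean of a $d$-dimensional distribution with bounded covariance, when an adversary replaces an $\varepsilon$ fraction of the samples and chooses their order. The optimal error $O(\sqrt\varepsilon)$ was known to be achievable in polylogarithmically many passes, and it was open whether one pass with subquadratic memory suffices. First, we show that for constant $\varepsilon$, every algorithm with $s$ bits of memory needs $\Omega(\log(d^2/s))$ passes. Second, we give a soft elimination algorithm that needs only $O(\log d)$ passes and $\tilde O(d)$ bits. The pass complexity is therefore $\Theta(\log d)$ for every memory size between $\tilde O(d)$ and $d^{2-c}$. The lower bound also shows that the power method uses the optimal number of passes for finding a top eigenvector.

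## 1 Introduction

A robust mean estimator receives $n$ points in $\mathbb R^d$, of which an $\varepsilon$ fraction are arbitrary, and must approximate the mean of the distribution that produced the rest. If that distribution has covariance at most $I$, the best possible error is $\Theta(\sqrt\varepsilon)$ in every dimension. The standard estimators keep the whole sample in memory, which takes at least $d^2$ numbers. A streaming estimator keeps far less, but may have to read the data several times.

The difficulty depends on how the corruptions are scheduled. When the points are i.i.d. from a contaminated distribution, a filter learned on one part of the stream is valid on the next. Diakonikolas, Kane, Pensia and Pittas [2022] use this to reach the optimal error in one pass with $\tilde O(d)$ memory. When the adversary also orders the stream, the argument fails. They note that their method then needs polylogarithmically many passes, and ask whether one pass and subquadratic memory can suffice.

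Chen, Du and Jamieson [2021] meet the same contrast between evenly spread and freely scheduled corruption in active learning. Their algorithm CALruption runs in epochs. It turns the previous epoch's estimates into weights instead of deletions, and it carries those estimates forward, controlling their error by a self-bounding inequality. Our algorithm has a similar outline, and it avoids recomputation, which is where the known filters spend their passes.

**Our contributions:** We determine the number of passes needed for the optimal error.

- Any algorithm with $s$ bits and error $K\sqrt\varepsilon$ needs $\Omega\big(\frac{\log(d^2/s)}{K^2\log(2K/\varepsilon)}\big)$ passes. For the optimal error and constant $\varepsilon$, this answers the question above negatively, and it does so for any $o(\log d)$ passes with memory $d^{2-c}$ (Section 3).
- The same argument shows that approximating a top eigenvector under a constant spectral ratio takes $\Omega(\log(d^2/s))$ passes (Section 3).
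- A new algorithm reaches error $O(\sqrt\varepsilon)$ in $O(\log d)$ passes with $\tilde O(d)$ bits. With $\tilde O(dr)$ real registers it takes $O(\log(d/r)+\log\log d)$ passes, which follows the lower bound as the memory approaches $d^2$ (Section 4).

**Related work:** Efficient high-dimensional robust estimation began with Diakonikolas et al. [2016] and Lai et al. [2016]. Down-weighting points by a quadratic score is standard. Dong et al. [2019] and Diakonikolas, Kane, Kongsgaard, Li and Tian [2022] reduce the number of such steps to polylogarithmic, and the streaming algorithm above builds on the latter. In these filters every step applies a new matrix polynomial of roughly logarithmic degree, so a single step already costs about $\log d$ passes. The soft elimination in CALruption goes back to Gupta et al. [2019]. Using one independent sketch per adaptive step is the sketch switching of Ben-Eliezer et al. [2020].

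We know of no earlier lower bound on passes for this problem. A recent preprint [arXiv:2612.42591] proves single-pass memory–sample tradeoffs for robust Gaussian mean testing on i.i.d. data. Dudeja and Hsu [2024] use communication complexity to bound the product of memory, passes and samples in tensor PCA. Our bound holds for arbitrarily many samples. Price and Xun [2024] prove lower bounds for one-pass and mergeable PCA, and our instance adapts their idea of hiding a common Gaussian vector in several players' data. Simchowitz et al. [2018] show that information about a planted eigenvector grows only geometrically under matrix–vector queries. We prove such a growth bound for arbitrary messages of nearly quadratic length.

## 2 Preliminaries

**General protocol:** The stream $x_1,\dots,x_n\in\mathbb R^d$ is fixed before the algorithm draws its random bits, and each pass reads it in the same order. The output is a function of the final memory state and the random bits. The lower bounds count bits of memory and allow unlimited computation.

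**Adversary model:** Nature draws $n$ independent samples from a distribution with mean $\mu$ and covariance at most $I$. The adversary inspects them, replaces at most $\varepsilon n$ of them, and orders the result.

**Good streams:** A stream is *$(\varepsilon,\sigma)$-good with mean $\mu$* if some $G\subseteq[n]$ with $|G|\ge(1-\varepsilon)n$ has average $\mu$ and satisfies
$$\frac1n\sum_{t\in G}(x_t-\mu)(x_t-\mu)^\top\preceq\sigma^2I.$$
We call the points in $G$ inliers. The adversary model produces good streams once $n\gtrsim d\log(d)/\varepsilon$ (Lemma A.1).

**Other notations:** For weights $w\in[0,1]^n$, let $\bar x(w)$ be the weighted mean and put
$$A(w)=\frac1n\sum_t w_t(x_t-\bar x(w))(x_t-\bar x(w))^\top .$$
Since $v^\top A(w)v=\min_a\frac1n\sum_tw_t(\langle v,x_t\rangle-a)^2$, lowering the weights lowers $A(w)$ in the semidefinite order. We write $\|\cdot\|$ for the Euclidean and operator norms, and $C$ for a sufficiently large absolute constant. Information is measured in nats. We assume $d\ge3$.

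## 3 Lower Bound in the Corrupted Setting

**Theorem 3.1 (Pass lower bound).** *Let $0<\varepsilon\le1/2$, $K\ge1$ and $n\ge d$. Suppose that a $P$-pass algorithm with $s\ge1$ bits achieves $\|\hat\mu-\mu\|\le K\sqrt\varepsilon$ with probability at least $2/3$, for every distribution and adversary. Then*
$$s\ \ge\ d^2\left(\frac{\varepsilon}{2K}\right)^{CK^2P}.$$
*This holds even if all coordinates have $O(\log d)$ bits.*

**Theorem 3.2 (Top eigenvector).** *Let $R\ge2$. Suppose that a $P$-pass algorithm with $s\ge1$ bits reads the rows of a $d\times d$ matrix $Y$. Suppose that whenever $\sigma_1(Y)^2\ge R\,\sigma_2(Y)^2$, it returns with probability at least $2/3$ a unit vector $z$ with $\|Yz\|^2\ge\sigma_1(Y)^2/2$. Then $s\ge d^2R^{-CRP}$.*

**Proof Sketch.** We divide the stream among $k\approx K^2$ players. Each holds a matrix that, viewed alone, is exactly standard Gaussian. A hidden combination of its rows, which marks the outliers, is correlated with a vector $v$ common to all players. Estimating the mean requires $\Omega(d)$ nats about $v$.

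We show that one message multiplies the information about $v$ by at most $O(k/\varepsilon)$, up to an additive term of order about $\sqrt s$. To see this, draw about $\sqrt s$ independent copies of the hidden combination from the speaker's posterior. While little is known about $v$, these copies are nearly orthogonal. The message cannot tell which copy is real, so it must divide its $s$ bits among them. Growing from $\sqrt s$ to $d$ therefore takes $\Omega(\log(d^2/s))$ messages for constant $k$ and $\varepsilon$. The full proof is in Appendix B.

**Comparison with the i.i.d. setting:** For constant $\varepsilon$, evenly spread corruption allows the optimal error in one pass with $\tilde O(d)$ memory. Under adversarial order, any constant number of passes requires $\Omega(d^2)$ bits.

**Comparison with the power method:** For constant $R$, the power method solves the task of Theorem 3.2 in $O(\log d)$ passes with $O(d)$ registers. The theorem shows that $d^{2-c}$ bits and unlimited computation save at most a constant factor in passes.

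## 4 Main algorithm - StaleFilter

### 4.1 Algorithm

Put $\ell=\lceil C\log(nd/\delta)\rceil$. Let $Q$ be the total number of calls to Algorithm 1, which is determined by $d$ and $r$. Let $\beta_0$ be the largest power of two that is at most $1/(10nQ)$.

> **Algorithm 1: SoftFilter$(S)$.** If $S=0$, do nothing.
> 1. In one pass, draw $\ell$ independent uniform points of the stream. Let $a$ be the coordinatewise median of their images $S^\top x_t$.
> 2. Define the scores $\tau_t=\|S^\top x_t-a\|^2/\|S\|_F^2$. In one pass, compute $F(\beta)=\frac1n\sum_t\frac{w_t\tau_t}{1+\beta\tau_t}$ for all $\beta\in\{1,\frac12,\frac14,\dots,\beta_0\}$.
> 3. Take the smallest such $\beta$ with $F(\beta)\le40$, and set $w_t\leftarrow w_t/(1+\beta\tau_t)$.

The weights are not stored. We keep $(S,a,\beta)$ from each call and recompute $w_t$ whenever $x_t$ arrives.

> **Algorithm 2: StaleFilter.** The parameter is $r=0$ or $\ell\le r\le d$.
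> 1. Set $\kappa=d$ if $r=0$, and $\kappa=64d/r$ otherwise. Set $w=\mathbf 1$, $\Pi=I$ and $\lambda=41d$. Run SoftFilter$(I)$.
> 2. While $\lambda>20^8$, run the following phase.
>    - Put $p=\lceil4\ln\kappa/\ln\lambda\rceil$. Draw $\Omega_1,\dots,\Omega_p\in\mathbb R^{d\times\ell}$ with independent entries $\pm1/\sqrt\ell$, and a standard Gaussian $\Omega_0\in\mathbb R^{d\times4r}$. Set $S_i=\Pi\Omega_i$.
>    - For epochs $j=1,\dots,p$: run SoftFilter$(S_j)$. Then, in one pass, replace $S_i$ by $\Pi A(w)\Pi S_i$ for $i=0$ and for all $i>j$.
>    - Replace $\Pi$ by the projector onto $\operatorname{range}(\Pi)\cap\operatorname{range}(S_0)^\perp$, and $\lambda$ by $\lambda^{3/4}$.
> 3. Output $\Pi\bar x(w)+\hat\mu_0$. Here $\hat\mu_0=0$ if $r=0$. Otherwise $\hat\mu_0$ estimates $(I-\Pi)\mu$ in one more pass (Appendix C.3).

When $r=0$, the matrix $S_0$ is empty and $\Pi=I$ throughout. As in CALruption, each epoch weights the data using estimates inherited from earlier epochs. The sketches are never rebuilt within a phase, although the weights that produced them have since changed.

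**Theorem 4.1 (StaleFilter).** *Let $1/n\le\varepsilon\le1/40$, and let the stream be $(\varepsilon,1)$-good with mean $\mu$. With probability at least $1-\delta$, Algorithm 2 returns $\hat\mu$ with $\|\hat\mu-\mu\|=O(\sqrt\varepsilon)$.*

*(a) For $r=0$, it makes $O(\log d)$ passes, stores $O(d\ell\log d)$ real numbers, and does not need to know $\varepsilon$. On $L$-bit fixed-point inputs it can be implemented with $dL\cdot\mathrm{polylog}(nd/\delta)$ bits.*

*(b) For $\ell\le r\le d$, it makes $O(\log(d/r)+\log\log d)$ passes and stores $O(dr\ell^2)$ real numbers.*

Theorem 3.1, Theorem 4.1(a) and Lemma A.1 together give the pass complexity.

**Corollary 4.1.** *Fix $\varepsilon\le1/80$, $c>0$ and a sufficiently large constant $K$. Let $Cd\log(d)/\varepsilon\le n\le\mathrm{poly}(d)$, and let coordinates have $O(\log d)$ bits. For $d\log^Cd\le s\le d^{2-c}$, the least number of passes that achieves error $K\sqrt\varepsilon$ with $s$ bits and probability $2/3$ is $\Theta(\log d)$.*

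**Discussion on larger memory:** For polynomial $n$ and $1/\delta$, part (b) uses $O(\log(d^2/s))$ passes with $s$ registers whenever $d\log^Cd\le s\le d^2/\log d$. This is the expression in Theorem 3.1. Part (b) is proved in exact real arithmetic, whereas Theorem 3.1 counts bits.

### 4.2 Proof sketch for Theorem 4.1

Within a phase, let $A_j$ be the value of $\Pi A(w)\Pi$ after the $j$-th filter. The sketches track the product $A_j\cdots A_1$ instead of the power $A_j^j$. The key lemma says that the product detects every direction of large variance in the last matrix.

**Lemma 4.1 (Stale products).** *If $A_1\succeq A_2\succeq\dots\succeq A_p\succeq0$, then every unit vector $v$ satisfies*
$$\|A_1A_2\cdots A_pv\|\ \ge\ (v^\top A_pv)^p.$$

**Correctness.** Suppose that $\|A_1\|\le\lambda$. The filter ensures that each epoch multiplies the Frobenius norm of the product by at most $20\sqrt\lambda$. By Lemma 4.1, the remaining variance is then at most $20\sqrt\lambda\,\kappa^{1/(2p)}\le\lambda^{3/4}$. This self-bounding step repeats until $\lambda$ is constant.

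**Pass complexity.** A phase takes about $\log\kappa/\log\lambda$ epochs, and $\log\lambda$ falls geometrically. The total is therefore dominated by the last phase. The details are in Appendix C.

## 5 Conclusion and future works

For constant $\varepsilon$, optimal robust mean estimation with memory between $\tilde O(d)$ and $d^{2-c}$ takes $\Theta(\log d)$ passes when the adversary controls the order. Our bounds leave two gaps. For small $\varepsilon$ they differ by a factor $\log(1/\varepsilon)$. For large $K$, stopping Algorithm 2 early gives error $K\sqrt\varepsilon$ in $O(1+\log d/\log K)$ passes, while the lower bound decays like $1/(K^2\log K)$. The lower bound also concerns the bounded covariance class, and does not apply when the clean distribution is promised to be Gaussian.

## A Lemmas related to corruption effects

We use three Gaussian bounds [Davidson and Szarek, 2001; Halko et al., 2011]. Let $Z$ be a standard Gaussian $a\times b$ matrix, $M$ a fixed matrix and $y\ge0$. Each of the following holds with probability at least $1-e^{-y^2/2}$, the second for $a\le b$:
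$$\|Z\|\le\sqrt a+\sqrt b+y,\qquad \sigma_a(Z)\ge\sqrt b-\sqrt a-y,\qquad \|MZ\|\le\|M\|_F+\|M\|(\sqrt b+y).\tag{1}$$

The next two lemmas are standard. We prove them in the form that we need.

**Lemma A.1.** *Let $\varepsilon\le1/4$ and $n\ge Cd\log(2d/\delta)/\varepsilon$. With probability at least $1-\delta$, every stream that the adversary can produce is $(2\varepsilon,\sqrt2)$-good, with a mean within $8\sqrt\varepsilon$ of $\mu$.*

*Proof.* Let $z_t$ be the clean samples. Put $G_0=\{t:\|z_t-\mu\|^2\le2d/\varepsilon\}$ and $y_t=(z_t-\mu)\mathbf 1\{t\in G_0\}$. Markov's inequality gives $\Pr(t\notin G_0)\le\varepsilon/2$, and so $\|\mathbb Ey_t\|\le\sqrt\varepsilon$ by Cauchy–Schwarz.

By the Chernoff bound and the matrix Chernoff and Bernstein bounds [Tropp, 2012], the following hold except with probability $O(d)e^{-\Omega(\varepsilon n/d)}\le\delta$:
$$|G_0|\ge(1-\varepsilon)n,\qquad \sum_ty_ty_t^\top\preceq2nI,\qquad \Big\|\sum_t(y_t-\mathbb Ey_t)\Big\|\le n\sqrt\varepsilon .$$
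Let $G$ be the unreplaced part of $G_0$. Removing at most $\varepsilon n$ terms changes $\sum_ty_t$ by at most $\sqrt{\varepsilon n\cdot2n}$. Hence $\|\sum_Gy_t\|\le4n\sqrt\varepsilon$, while $|G|\ge n/2$. Centering $G$ at its own average only lowers its second moment. ∎

**Lemma A.2.** *Let the stream be $(\varepsilon,1)$-good with $\varepsilon\le1/10$, and suppose that $\sum_{t\in G}(1-w_t)\le3\varepsilon n$. Then every unit vector $v$ satisfies*
$$|\langle v,\bar x(w)-\mu\rangle|\le2\sqrt\varepsilon\,\Big(\sqrt3+\sqrt{v^\top A(w)v}\Big).$$

*Proof.* From $\sum_tw_t(x_t-\bar x(w))=0$ and $\sum_G(x_t-\mu)=0$ we get
$$\Big(\sum_{t\in G}w_t\Big)(\bar x(w)-\mu)=-\sum_{t\in G}(1-w_t)(x_t-\mu)+\sum_{t\notin G}w_t(x_t-\bar x(w)).$$
Take the inner product with $v$. By Cauchy–Schwarz, the two terms on the right are at most $n\sqrt{3\varepsilon}$ and $n\sqrt{\varepsilon\,v^\top A(w)v}$ in absolute value. Finally, $\sum_Gw_t\ge(1-4\varepsilon)n\ge n/2$. ∎

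## B Analysis for the Lower Bound

### B.1 The planted model

Fix integers $k,b\ge1$ and $q\ge2$. Put $m=qb$ and $d=km$.

Split $[m]$ into $b$ groups of size $q$, and mark one uniform index in each group, independently. Let $\nu$ be the law of
$$\xi=\frac{\mathbf 1_{\rm marked}-\mathbf 1/q}{\sqrt{b(1-1/q)}}.$$
This is a unit vector orthogonal to $\mathbf 1$. Its unmarked entries equal $-\alpha$, where $\alpha=(m(q-1))^{-1/2}$.

**Lemma B.1.** *Every projector $\Pi$ of rank at most $J$ satisfies $\mathbb E_\nu\exp(\frac b4\|\Pi\xi\|^2)\le2^{J/2}$.*

*Proof.* The entries of a vector $y$ on one group lie in an interval of length at most $\sqrt2$ times their Euclidean norm. Hoeffding's lemma and $b(1-1/q)\ge b/2$ therefore give $\mathbb Ee^{\langle y,\xi\rangle}\le e^{\|y\|^2/(2b)}$. For an independent standard Gaussian $g$,
$$\mathbb Ee^{\frac b4\|\Pi\xi\|^2}=\mathbb Ee^{\sqrt{b/2}\,\langle\Pi g,\xi\rangle}\le\mathbb Ee^{\|\Pi g\|^2/4}\le2^{J/2}.\qquad∎$$

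Draw independently $v,g_1,\dots,g_k\sim N(0,I_d)$, vectors $\xi_1,\dots,\xi_k\sim\nu$, and standard Gaussian matrices $Z_1,\dots,Z_k\in\mathbb R^{m\times d}$. Define
$$u_j=\frac{v+g_j}{\sqrt2},\qquad h_j=\frac{v-g_j}{\sqrt2},\qquad X_j=\xi_ju_j^\top+(I-\xi_j\xi_j^\top)Z_j .$$
For each $j$, the variables $X_j,\xi_j,h_j$ are independent, $X_j$ and $h_j$ are standard Gaussian, and
$$v=(X_j^\top\xi_j+h_j)/\sqrt2.\tag{2}$$
Write $\zeta_j=(\xi_j,h_j)$. Given $v$, the pairs $(X_j,\zeta_j)$ are independent across $j$.

Player $j$ holds $X_j$. The players speak in a fixed order and write messages $M_1,\dots,M_T\in\{0,1\}^s$. Each message is a deterministic function of the speaker's matrix and all earlier messages. Let $I_t=I(v;M_{\le t})$.

### B.2 Information gained from one message

The first lemma uses the rectangle property of protocols, as in Bar-Yossef et al. [2004].

**Lemma B.2.** *For all $j$ and $t$, $I(\zeta_j;M_{\le t}\mid X_j)\le I_t$.*

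*Proof.* Each value of $M_{<i}$ restricts $(X_1,\dots,X_k)$ to a product set. So the pairs $(X_j,\zeta_j)$ remain independent given $(v,M_{<i})$.

If player $j$ sends $M_i$, then $I(\zeta_j;M_i\mid X_j,M_{<i})=0$. Otherwise,
$$I(\zeta_j;M_i\mid X_j,M_{<i})\le I(\zeta_j,X_j,v;M_i\mid M_{<i})=I(v;M_i\mid M_{<i}).$$
Sum over $i\le t$. ∎

**Lemma B.3.** *For every integer $1\le J\le m$ and every $t<T$,*
$$I_{t+1}\le100kq\,(I_t+J)+Ts/J.$$

*Proof.* Drop the index of the speaker of $M_{t+1}$. Write $M=M_{\le t}$ and $M'=M_{\le t+1}$, so that $M'$ is a function of $(X,M)$. Let $\mathrm D(Y\mid W)$ denote the expected KL divergence of the law of $Y$ given $W$ from the standard Gaussian law. Put
$$i_1=I(\xi;X,M),\qquad i_2=I(h;X,M\mid\xi)=\mathrm D(h\mid X,M,\xi).$$
Since $\zeta$ is independent of $X$, Lemma B.2 gives $i_1+i_2=I(\zeta;M\mid X)\le I_t$.

*Step 1: copies.* Given $(X,M)$, draw $J$ independent copies $(\xi^a,h^a)$ from the conditional law of $\zeta$. Put $\Xi=(\xi^1,\dots,\xi^J)$ and $v^a=(X^\top\xi^a+h^a)/\sqrt2$. By (2), each $(v^a,M')$ has the law of $(v,M')$.

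Conditional independence of the copies gives $I(X,M;\Xi)\le Ji_1$. As $X$ is standard Gaussian,
$$\mathrm D(X\mid\Xi,M')=I(X;\Xi,M')\le Ji_1+Ts.\tag{3}$$

*Step 2: the copies are nearly orthogonal.* Apply Gram–Schmidt to $\xi^1,\dots,\xi^J$ to obtain orthonormal $o^1,\dots,o^J$. When a residual vanishes, choose the next vector by a fixed rule. Let $\Pi_a$ project onto the span of $o^1,\dots,o^{a-1}$. Then
$$\|\xi^a-o^a\|^2=2-2\sqrt{1-\|\Pi_a\xi^a\|^2}\le2\|\Pi_a\xi^a\|^2\le2.$$
Condition on $(X,M)$ and the earlier copies. Then $\Pi_a$ is fixed, and $\xi^a$ has the law of $\xi$ given $(X,M)$. The expected divergence of this law from $\nu$ is $i_1$. The Donsker–Varadhan inequality and Lemma B.1 give
$$\tfrac b4\,\mathbb E\|\Pi_a\xi^a\|^2\le i_1+J.$$
Put $\Delta^a=X^\top(\xi^a-o^a)$. Integrating the first bound in (1) gives $\mathbb E(\|X\|^2-9d)_+\le6$. Since $d/b=kq$,
$$\mathbb E\|\Delta^a\|^2\le9d\,\mathbb E\|\xi^a-o^a\|^2+12\le72kq\,(i_1+J)+12.\tag{4}$$

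*Step 3: absorbing the error into the noise.* Put $\tilde h^a=h^a+\Delta^a$, so that $v^a=(X^\top o^a+\tilde h^a)/\sqrt2$. For fixed $\Xi$, the linear map $(X,\tilde h^1,\dots,\tilde h^J)\mapsto(v^1,\dots,v^J)$ sends the standard Gaussian law to the standard Gaussian law. Superadditivity, convexity, data processing and the chain rule for KL divergence give
$$JI_{t+1}=\sum_a\mathrm D(v^a\mid M')\le\mathrm D(v^1,\dots,v^J\mid\Xi,M')\le\mathrm D(X\mid\Xi,M')+\mathrm D(\tilde h^1,\dots,\tilde h^J\mid X,\Xi,M').\tag{5}$$
Given $(X,\Xi,M')$, the $\Delta^a$ are fixed and the $h^a$ are independent. Each $h^a$ has the law of $h$ given $X$, $M$ and $\xi=\xi^a$.

For a random vector $y$ and a fixed vector $\Delta$,
$$\mathrm D(y+\Delta)=\mathrm D(y)+\langle\mathbb Ey,\Delta\rangle+\tfrac12\|\Delta\|^2\le2\mathrm D(y)+\|\Delta\|^2,$$
because $\frac12\|\mathbb Ey\|^2\le\mathrm D(y)$. So the last term of (5) is at most $2Ji_2+\sum_a\mathbb E\|\Delta^a\|^2$. Combining this with (3) and (4),
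$$I_{t+1}\le Ts/J+i_1+2i_2+72kq\,(i_1+J)+12\le Ts/J+100kq\,(I_t+J).\qquad∎$$

**Proposition B.1.** *If $2\sqrt{Ts}\,(102kq)^T\le d/100$, then $I_T\le d/100$.*

*Proof.* Take $J=\lceil\sqrt{Ts}\rceil\le2\sqrt{Ts}$, which is at most $m$ by hypothesis. Then $Ts/J\le J$, so Lemma B.3 gives $I_{t+1}+J\le102kq\,(I_t+J)$. Iterate from $I_0=0$. ∎

We will use Fano's inequality in the following form. If an event has probability at most $\pi$ when $v$ and $M_{\le T}$ are made independent, then its true probability is at most
$$(I_T+\ln2)/\ln(1/\pi).\tag{6}$$

### B.3 Proof of Theorem 3.1

Take $k=\lceil(100K)^2\rceil$ and $q=\lceil2/\varepsilon\rceil$. Let $d_0$ be the largest multiple of $kq$ that is at most $10^{-4}\varepsilon^2d$. If $d_0=0$, the claimed bound is below $1$ for large $C$, and there is nothing to prove. Otherwise $d_0\ge\max\{10^4,\ 10^{-4}\varepsilon^2d/2\}$. We use the planted model in dimension $d_0$ and pad with zeros.

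**The distribution.** Player $j$ forms
$$Y_j=\big(I-\tfrac1m\mathbf 1\mathbf 1^\top\big)X_j=\xi_ju_j^\top+W_j,\qquad W_j=\big(I-\xi_j\xi_j^\top-\tfrac1m\mathbf 1\mathbf 1^\top\big)Z_j.$$
Stack the $Y_j$, $Z_j$, $\xi_j$ and $g_j^\top$ into $Y$, $Z$, $\boldsymbol\xi$ and $\Gamma$. Then
$$Y=\boldsymbol\xi v^\top/\sqrt2+E,\qquad\|\boldsymbol\xi\|=\sqrt k,\qquad\|E\|\le\|Z\|+\|\Gamma\|.\tag{7}$$
With probability at least $1-3e^{-d_0/2}$, we have $\|Z\|,\|\Gamma\|,\|v\|\le3\sqrt{d_0}$. Work on this event.

Let $\mathcal D$ be uniform on the unmarked rows of $Y/9$. There are at least $d_0/2$ of them. In $Y$, each equals $-\alpha v/\sqrt2$ plus a row of $E$. So the covariance of $\mathcal D$ is at most
$$\frac{\|E\|^2}{81\,d_0/2}\,I\preceq\frac89I.$$
The indicator of the unmarked rows of block $j$ lies in the span of $\mathbf 1$ and $\xi_j$, so those rows of $W_j$ sum to zero. Hence the mean of $\mathcal D$ is
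$$\mu=-\frac{\alpha(v+\bar g)}{9\sqrt2},\qquad\bar g=\frac1k\sum_jg_j,\qquad\|\bar g\|\le\frac{\|\Gamma\|}{\sqrt k}\le0.03\sqrt{d_0}.$$

**The stream.** Fix integers $n_i\in\{\lfloor n/d_0\rfloor,\lceil n/d_0\rceil\}$ with sum $n$. The target stream lists the rows of $Y/9$ in order, repeating row $i$ exactly $n_i$ times.

Let $c_i$ count the occurrences of the unmarked row $i$ among $n$ samples from $\mathcal D$. Then $\mathbb Ec_i\ge n_i-1$. The number of replacements needed to produce the target stream is
$$\sum_{i\ \rm marked}n_i+\sum_{i\ \rm unmarked}(n_i-c_i)_+\le\frac{\varepsilon n}2+2d_0+\sum_{i\ \rm unmarked}|c_i-\mathbb Ec_i|.$$
The last sum has expectation at most $\sqrt{d_0n}\le\varepsilon n/100$, and $2d_0\le\varepsilon n/4$. By Markov's inequality, the adversary can produce the target stream with probability at least $0.96$. The algorithm therefore succeeds on that stream with probability at least $2/3-0.04$.

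**The protocol.** The players simulate the algorithm by writing down its memory state after each block. This takes $T=Pk$ messages. Put $\hat v=-9\sqrt2\,\hat\mu/\alpha$, restricted to the first $d_0$ coordinates. We have $\alpha^2d_0=k/(q-1)\ge k\varepsilon/2$, so success implies
$$\|\hat v-v\|\le\|\bar g\|+9\sqrt2K\sqrt\varepsilon/\alpha\le0.21\sqrt{d_0}.$$
The players may first round their coordinates to multiples of $d_0^{-2}$. This leaves the covariance below $I$ and the last bound below $\sqrt{d_0}/2$, and the coordinates then have $O(\log d)$ bits.

Fixing the random bits gives a deterministic protocol with $\Pr(\|\hat v-v\|\le\sqrt{d_0}/2)\ge1/2$. On the other hand, every fixed $z$ satisfies
$$\Pr(\|v-z\|^2\le d_0/4)\le e^{3d_0/8}\,\mathbb Ee^{-\frac32\|v-z\|^2}\le e^{3d_0/8}2^{-d_0}\le e^{-0.3d_0}.$$
So (6) forces $I_T>d_0/100$. By Proposition B.1,
$$s>\frac{d_0^2}{4\cdot10^4\,T\,(102kq)^{2T}}\ \ge\ d^2\left(\frac\varepsilon{2K}\right)^{CK^2P}.\qquad∎$$

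### B.4 Proof of Theorem 3.2

Take $q=2$ and $k=\lceil7200R\rceil$. If $d<2k$, the bound is trivial. Otherwise let $d_0\ge d/2$ be the largest multiple of $2k$ that is at most $d$. Stream the rows of $Y$ from (7), padded with zeros.

With probability at least $0.99$, we have $\|E\|\le6\sqrt{d_0}\le0.1\sqrt{kd_0/2}$ and $\|v\|\ge0.9\sqrt{d_0}$. Then $\sigma_1(Y)\ge0.8\sqrt{kd_0/2}$ and $\sigma_2(Y)\le6\sqrt{d_0}$, so the spectral promise holds. Moreover,
$$\|Yz\|\le\sqrt{k/2}\,\big(|\langle v,z\rangle|+0.1\sqrt{d_0}\big).$$
A successful output therefore has $|\langle v,z\rangle|\ge0.46\sqrt{d_0}$. For a fixed unit $z$, this has probability at most $2e^{-0.1d_0}$. After fixing the random bits, (6) again forces $I_T>d_0/100$. Proposition B.1 with $T=Pk$ gives $s\ge d^2R^{-CRP}$. ∎

## C Analysis for Algorithm 2

We assume only $1/n\le\varepsilon\le1/10$, except in the last part of Appendix C.3.

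### C.1 Guarantees for the soft filter

**Lemma C.1.** *With probability at least $1-\delta/4$, the total weight removed from inliers over all calls is at most $\varepsilon n+1$, and after each call*
$$\frac1n\sum_tw_t\|S^\top x_t-a\|^2\le41\|S\|_F^2,\qquad\frac1n\sum_tw_t\|S^\top(x_t-\mu)\|^2\le100\|S\|_F^2.\tag{8}$$

*Proof.* Let $y$ be a column of $S$. A uniform point of the stream satisfies $|\langle y,x_t-\mu\rangle|>3\|y\|$ with probability at most $\varepsilon+1/9<1/4$. So the median is within $3\|y\|$ of $\langle y,\mu\rangle$, except with probability $e^{-\ell/8}$. A union bound gives $\|a-S^\top\mu\|\le3\|S\|_F$ in all calls. Since $\mu$ is the average of $G$, it follows that $\frac1n\sum_G\tau_t\le1+9=10$.

A valid $\beta$ exists because $F(1)\le1$. The first bound in (8) is the condition on $F(\beta)$, with one unit of slack for Appendix C.4. The second follows because $2(41+9)=100$.

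Let $w'$ be the new weights. Point $t$ loses $w_t-w'_t=\beta w'_t\tau_t$. So the inliers lose at most $10\beta n$, and all points together lose $\beta nF(\beta)$.

If $\beta>\beta_0$, then $F(\beta)\ge F(\beta/2)/2>20$, so the outliers lose at least as much as the inliers. If $\beta=\beta_0$, the inliers lose at most $1/Q$. The outliers have at most $\varepsilon n$ weight to lose in total, which proves the claim. ∎

### C.2 Progress in one phase

*Proof of Lemma 4.1.* Let $\theta=v^\top A_pv$, and assume $\theta>0$. Suppose that $A\succeq0$ and that $z\ne0$ satisfies $z^\top Az\ge\theta\|z\|^2$. The moments $m_i=z^\top A^iz$ are log-convex by Cauchy–Schwarz, so
$$m_3/m_2\ge m_2/m_1\ge m_1/m_0\ge\theta.$$
Thus $z'=Az$ satisfies $\|z'\|\ge\theta\|z\|$ and $z'^\top Az'\ge\theta\|z'\|^2$. The last inequality remains true when $A$ is replaced by any $A'\succeq A$. Apply this successively to $A_p,A_{p-1},\dots,A_1$, starting from $z=v$. ∎

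The next lemma is the range finder bound of Halko et al. [2011], in the form that we need.

**Lemma C.2.** *Let $M\in\mathbb R^{d\times d}$ be fixed, let $1\le r\le d$, and let $\Omega\in\mathbb R^{d\times4r}$ be standard Gaussian. With probability at least $1-2e^{-r/8}$, every unit $v\perp\operatorname{range}(M\Omega)$ satisfies $\|M^\top v\|\le8\|M\|_F/\sqrt r$.*

*Proof.* Write $M=M_1+M_2$, where $M_1$ contains the top $r$ singular values. Then $\|M_2\|\le\|M\|_F/\sqrt r$. By (1) with $y=\sqrt r/2$, we have
$$\|v^\top M_1\Omega\|\ge\tfrac12\sqrt r\,\|M_1^\top v\|\ \text{ for all }v,\qquad\|M_2\Omega\|\le3.5\|M\|_F.$$
Since $v^\top M_1\Omega=-v^\top M_2\Omega$, we get $\|M_1^\top v\|\le7\|M\|_F/\sqrt r$. Adding $\|M_2\|$ finishes the proof. ∎

**Lemma C.3.** *With probability at least $1-\delta/2$, the conclusions of Lemma C.1 hold, and $\|\Pi A(w)\Pi\|\le\lambda$ at every test of the while loop.*

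*Proof.* After the first call, (8) gives $\operatorname{tr}A(w)\le41d$. Now suppose that the bound holds at the start of a phase. Let $A_j$ be $\Pi A(w)\Pi$ after the filter of epoch $j$. The weights only decrease, so
$$\lambda I\succeq A_1\succeq\dots\succeq A_p.$$
Put $B_0=\Pi$ and $B_j=A_jB_{j-1}$. Epoch $j$ filters with $S_j=B_{j-1}\Omega_j$.

No earlier weight depends on $\Omega_j$, so $\Omega_j$ is independent of $B_{j-1}$. For a fixed vector $y$, we have $\frac12\|y\|^2\le\|\Omega_j^\top y\|^2\le2\|y\|^2$ except with probability $2e^{-\Omega(\ell)}$ [Achlioptas, 2003]. Apply this to the rows of $B_{j-1}$ and to the $n$ vectors $B_{j-1}^\top(x_t-\mu)$. Together with (8), it gives
$$\operatorname{tr}(B_{j-1}^\top A_jB_{j-1})\le\frac1n\sum_tw_t\|B_{j-1}^\top(x_t-\mu)\|^2\le200\|S_j\|_F^2\le400\|B_{j-1}\|_F^2 .$$
Since $A_j^2\preceq\lambda A_j$, we get $\|B_j\|_F^2\le400\lambda\|B_{j-1}\|_F^2$. Hence $\|B_p\|_F\le\sqrt d\,(400\lambda)^{p/2}$.

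Let $v$ be a unit vector in the range of the updated projector. We claim that
$$\|B_p^\top v\|\le\sqrt\kappa\,(400\lambda)^{p/2}.$$
For $r=0$ this is immediate. For $r>0$ it follows from Lemma C.2, because $S_0=B_p\Omega_0$ and $\Omega_0$ is independent of $B_p$.

Now $B_p^\top v=A_1\cdots A_pv$. Lemma 4.1, the choice of $p$ and $\lambda>20^8$ give
$$v^\top A(w)v=v^\top A_pv\le20\sqrt\lambda\,\kappa^{1/(2p)}\le20\lambda^{5/8}\le\lambda^{3/4}.$$
The choice of $\ell$ and the condition $r\ge\ell$ cover the union bound over all epochs and phases. ∎

### C.3 Main proof for Theorem 4.1

**Passes.** Across phases, $\ln\lambda$ is a geometric sequence with ratio $3/4$ whose terms exceed $\ln20^8$. So there are $O(\log\log d)$ phases, and $\sum1/\ln\lambda=O(1)$. Therefore
$$Q=1+\sum_{\rm phases}\lceil4\ln\kappa/\ln\lambda\rceil=O(\log\kappa+\log\log d).$$
Each epoch takes three passes. In particular, a product $A(w)S$ takes one pass, by accumulating $\sum_tw_t$, $\sum_tw_tx_t$ and $\sum_tw_tx_t(x_t^\top S)$.

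**Memory.** The used and pending sketches $S_j$ with $j\ge1$ occupy $O(Qd\ell)$ registers, and the matrix $I$ of the first call is implicit. The projector $\Pi$ is stored through an orthonormal basis of its kernel. This kernel has dimension $d'=O(r\log\log d)$.

**Correctness.** At termination, $\|\Pi A(w)\Pi\|\le20^8$. Lemmas C.1 and A.2 then give $\|\Pi(\bar x(w)-\mu)\|=O(\sqrt\varepsilon)$. This proves the real-arithmetic part of (a), for all $\varepsilon\le1/10$.

**The remaining subspace.** Let $r>0$ and $\varepsilon\le1/40$. Put $n_0=\lfloor1/(40\varepsilon)\rfloor$ and $N=\lceil C(d'+1)\ell\rceil$.

In one pass, form $N$ independent averages, each of $n_0$ uniform points drawn with replacement, and store their projections onto $\ker\Pi$. The multiplicity of each arriving point can be generated by sequential binomial sampling, so no indices need to be stored. This takes $O(Nd')=O(dr\ell^2)$ registers.

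Each average can be coupled with an average of $n_0$ uniform inliers so that the two differ with probability at most $n_0\varepsilon\le1/40$. The projected inlier averages are i.i.d., with mean $(I-\Pi)\mu$ and covariance at most $100\varepsilon I$. By the Chernoff bound, at most $N/20$ of the stored vectors differ from them, except with probability $\delta/8$.

Lemma A.1, applied after rescaling and with failure probability $\delta/8$, shows that the stored list is $(1/10,\sqrt{200\varepsilon})$-good. Its mean is within $O(\sqrt\varepsilon)$ of $(I-\Pi)\mu$. Run the $r=0$ algorithm on the rescaled list, with failure probability $\delta/4$. This needs no further access to the stream, and it gives $\hat\mu_0$ with
$$\|\hat\mu_0-(I-\Pi)\mu\|=O(\sqrt\varepsilon).$$
This proves (b).

### C.4 Finite precision for part (a)

Make two changes. Round each summand of $nF(\beta)$ down to an integer. After each call, round each weight down to a multiple of $1/(nQ)$.

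The computed value of $F$ lies in $[F-1,F]$. So the chosen $\beta$ has $F(\beta)\le41$, and $F(\beta/2)>40$ still holds when $\beta>\beta_0$. Rounding the weights preserves their monotonicity and (8). It adds at most $1$ to the total inlier loss, which is then at most $\varepsilon n+2\le3\varepsilon n$. Hence Lemmas A.2 and C.3 apply unchanged.

Everything else can be computed exactly. The scores are invariant under rescaling $S$, so we may use $\pm1$ entries in $\Omega_j$ and replace $A(w)$ by any positive multiple. One such multiple is
$$\Big(\sum_tw_t\Big)\sum_tw_tx_tx_t^\top-\Big(\sum_tw_tx_t\Big)\Big(\sum_tw_tx_t\Big)^{\!\top}.$$
After clearing a common denominator, this is an integer matrix with entries of $O(L+\log(nd))$ bits. Each sketch involves at most $Q=O(\log d)$ such factors. So every stored number has $O((L+\log(nd))\log d)$ bits, and the total memory is $dL\cdot\mathrm{polylog}(nd/\delta)$ bits. ∎
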